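# State Dimension of Distributed Placement for Multicluster Systems: Cut Bounds for Globally Convergent, Ultimately Bounded Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed placement algorithm of Huang *et al.* gives every follower an observer whose dimension grows linearly with the network. This article asks how many internal states are actually needed. The link cost is quadratic, the graph is fixed, undirected, and connected, and each cluster knows only its own weights. The laws considered are time invariant, ultimately bounded, and convergent from every initial condition. They may be discontinuous, with each agent's discontinuities in the states and weights convexified separately. For bounded cluster size and spatial dimension, the least number of states per follower is determined by a cut ratio of the network. The bounds agree up to constants when clusters are linked only to leaders, and up to a factor logarithmic in the number of clusters in general. In particular, linear growth is unavoidable on networks of bounded degree, even for approximate placement with leaders at rest. On well-connected networks, a coded signum algorithm uses far fewer states and converges in finite time for leaders of known bounded speed.**

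***Index Terms*—Distributed observer, lower bound, multicluster system, network coding, nonlinear placement.**

## I. Introduction

In a placement problem, free points are positioned so as to minimize the cost of their links to one another and to given points [2, Sec. 8.7]. Huang, Yang, Meng, Chen, and Ren [1] studied a distributed version in which the given points are moving leaders and the free points are centers of rigid clusters. They recast it as a time-varying game and tracked the Nash equilibrium with zero asymptotic error. In their algorithm, each follower estimates the position and velocity of almost every other agent.

Such observers are common in Nash equilibrium seeking [3], [4] and remain in use in recent designs [5]. They can be reduced when the costs are sparsely coupled [6], and the derivatives of one scalar leader signal can be estimated by exchanging one scalar [7]. These methods still devote a separate estimator to each signal. It is natural to ask whether a different law could avoid this.

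Two devices make a lower bound difficult. A nonsmooth law can pack many signals into the digits of one state, and a dynamic law can send them through one state in turn. Classical dimension bounds exclude packing by assuming continuous local selections of equilibrium messages [8], [9] or differentiable protocols [10]. The lower bound for averaging in [11] also assumes smoothness. Discrete memory bounds exclude time sharing by assuming that communication eventually stops changing [12]. None of these assumptions is available for a general signum-based dynamic law.

This article shows that global convergence and ultimate boundedness already defeat both devices. The contributions are as follows. The class of laws is specified in Section III.

1) A lower bound on the state dimension is proved for every cut of the network. It assumes neither smoothness nor convergence of the internal states. A law with at most half the required dimension has an equilibrium with placement error at least $1/32$, for leaders at rest in the unit ball.
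2) A finite-time algorithm is constructed whose dimension is governed by the same cuts. For bounded cluster size and spatial dimension, it is optimal within the class up to constants when clusters are linked only to leaders. In general, it is optimal up to a logarithmic factor.
3) Global convergence is shown to be essential. With initialized clocks, leaders at rest, and links only to leaders, a number of states independent of the network suffices.

The lower bound uses the parameter-exchange argument of [9]. The new step, Lemma 3, obtains the necessary equilibria from the dynamics. It is related in spirit to Brockett's obstruction [13] and Lebesgue's covering theorem [14]. The algorithm combines linear network coding [15], [16] with signum tracking [17]. Generic linear mixing was used for distributed function calculation in [18].

Sections II and III give the preliminaries and the problem. Section IV proves the bounds, Section V presents examples, and Section VI concludes.

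## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. The closed ball of radius $R$ about the origin is $\mathbb B_R$, and $e_1$ is the first coordinate vector. The map $\operatorname{sat}$ clips each coordinate to $[-1,1]$. The componentwise signum $\operatorname{Sgn}$ has $\operatorname{Sgn}(0)=[-1,1]$.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph, and let $\mathcal N_i$ be the set of neighbors of $i$. For $U\subseteq\mathcal V$, the boundary $\partial U$ consists of the nodes outside $U$ that have a neighbor in $U$. The graph is $\kappa$-connected if it stays connected whenever fewer than $\kappa$ nodes are removed.

### C. Differential Inclusions

A set-valued map is called *regular* if it is locally bounded, has a closed graph relative to its domain, and has nonempty convex values. Continuous functions and Filippov regularizations of locally bounded measurable functions are regular. An *equilibrium* of $\dot x\in\mathcal F(x)$ is a point with $0\in\mathcal F(x)$. The following results are known.

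*Lemma 1:*

1) [19, Secs. 7 and 8] Let $\mathcal F$ be regular, and let all maximal solutions of $\dot x\in\mathcal F(x)$ exist on $[0,\infty)$. For compact $K$ and $T>0$, the solutions on $[0,T]$ starting in $K$ form a compact set in the uniform norm. Moreover, there is $\eta>0$ with the following property. If an absolutely continuous curve on $[0,T']$, $T'\le T$, starts in $K$ and has $(x,\dot x)$ within $\eta$ of the graph of $\mathcal F$ almost everywhere, then it stays within distance $1$ of one of these solutions.
2) [20, Sec. 1.12] For a regular map between Euclidean spaces and any $\varepsilon>0$, there is a continuous function whose graph lies within $\varepsilon$ of the graph of the map. By uniform approximation, the function can be taken smooth.
3) [21] Let $S_0\subseteq S_1\subseteq S_2\subset\mathbb R^n$ be nonempty and convex, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $\varphi:S_2\to\mathbb R^n$ be continuous. Suppose that, for some $j\ge1$, $\varphi^l(S_1)\subseteq S_2$ for $1\le l<j$ and $\varphi^l(S_1)\subseteq S_0$ for $j\le l<2j$. Then $\varphi$ has a fixed point in $S_0$.

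*Lemma 2:* Let $\|A\|_\infty<1$. Suppose that, from some time on, $y^*=(I-A)^{-1}u$ is Lipschitz with $\|\dot y^*\|_\infty\le\beta'<\beta$. Then every solution of
$$\dot y\in-\beta\operatorname{Sgn}(y-Ay-u)$$
equals $y^*$ after a finite time.

*Proof:* Put $e=y-y^*$, so that the argument of $\operatorname{Sgn}$ is $(I-A)e$. If $|e_j|=\|e\|_\infty>0$, then $((I-A)e)_j$ has the sign of $e_j$. Hence $\frac{d}{dt}\|e\|_\infty\le-(\beta-\beta')$ at almost every sufficiently late time at which $e\ne0$. ■

## III. State Dimension Problem

As in [1], there are $n_0\ge2$ leaders with positions $q_r^0(t)\in\mathbb R^m$. The followers are the nodes of $\mathcal G$ and are divided into clusters $\mathcal V^1,\dots,\mathcal V^\varrho$, where $\varrho\ge2$. Put $n_k=|\mathcal V^k|$ and $\bar n=\max_{k\ge1}n_k$. Follower $i$ is a single integrator with position $q_i\in\mathbb R^m$, and it sees a set $\mathcal N_i^0$ of leaders.

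Leaders and clusters are jointly called *sources*. Cluster $k$ may be linked to a set $\mathcal P_k$ of sources, called its *predecessors*. Two cases are considered.

1) *Hierarchical case:* $\mathcal P_k$ consists of the leaders and clusters $1,\dots,k-1$. This is the model of [1].
2) *Leader-only case:* $\mathcal P_k$ consists of the leaders.

Let $z_s$ be the position of source $s$ if it is a leader, and its desired center if it is a cluster. The desired center $\mathcal Z^k$ of cluster $k$ minimizes $\sum_{s\in\mathcal P_k}w_s^k\|z_s-\mathcal Z^k\|^2$. With the weights normalized to sum to one, the targets are
$$\mathcal Z^k=\sum_{s\in\mathcal P_k}w_s^kz_s,\qquad \tilde q_i=\mathcal Z^k+\delta_i,\quad i\in\mathcal V^k. \tag{1}$$
The constant offsets $\delta_i$ describe the formation and sum to zero in each cluster.

*Assumption 1:* The graph $\mathcal G$ is connected, every cluster induces a connected subgraph, and every leader is seen by some follower.

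*Assumption 2:* Each weight vector $w^k$ is constant and nonnegative and has at least two positive entries. Such weights are called *admissible*.

*Assumption 3:* The leaders satisfy $\|\dot q_r^0\|_\infty\le L$ for a known $L>0$.

These assumptions hold throughout. Each follower has an internal state $v_i\in\mathbb R^d$, and its neighbors can read all of $x_i=(q_i,v_i)$. A *law of dimension $d$* has the form
$$\dot x_i\in\mathcal F_i\Big(x_i,\ (x_j)_{j\in\mathcal N_i},\ (q_r^0,\dot q_r^0)_{r\in\mathcal N_i^0},\ w^k\Big),\quad i\in\mathcal V^k, \tag{2}$$
where each $\mathcal F_i$ is regular jointly in all its arguments. The maps may be designed with full knowledge of the network, the offsets, and $L$.

*State Dimension Problem:* Find the least dimension $d^*$ of a law (2) with the following properties.

**(B)** For leaders at rest, all maximal solutions exist on $[0,\infty)$. For each compact set of leader positions and admissible weights, there is $R$ such that every solution satisfies $\limsup_{t\to\infty}\|x(t)\|<R$.

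**(C)** For all admissible weights, all leader motions, and all initial conditions, every maximal solution exists on $[0,\infty)$ and satisfies $q_i-\tilde q_i\to0$ for all $i$.

*Remark 1:* The formulation in [1] also asks for a time-invariant law that converges from any initial condition, and it supplies each cluster with its own weights. The present class is wider in allowing discontinuities. It is narrower in requiring regular dependence on the weights and an ultimate bound. Mere boundedness would not support the proof, because a bounded flow need not have an equilibrium [22]. Algorithm (12) of [1] is not itself in the class, since it initializes some states at zero and reads the velocities of neighboring followers.

*Remark 2:* In (2), the agents select their velocities independently at a discontinuity. This models arbitrarily small, independent measurement errors. It imposes no restriction on a continuous law.

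A source *touches* $U\subseteq\mathcal V$ if it is a leader seen from $U$ or a cluster with a member in $U$. Let $h_k(U)$ be the number of predecessors of cluster $k$ that do not touch $U$. The *cut ratio* is
$$\Phi=\max_k\ \max_{\mathcal V^k\subseteq U\subsetneq\mathcal V}\frac{h_k(U)}{|\partial U|}. \tag{3}$$

## IV. Main Results

### A. Indistinguishable Equilibria

The following lemma concerns a subsystem that receives $D$ scalar inputs. However many states it has, it cannot always resolve more than $D$ parameters.

*Lemma 3:* Let $Q=[-1,1]^P$. For $x=(x_1,x_2)$ and a constant parameter $\theta\in Q$, consider
$$\dot x_1\in\mathcal F_1(x,\theta),\qquad \dot x_2\in\mathcal F_2(x_2,Cx_1), \tag{4}$$
where both maps are regular and the matrix $C$ has $D<P$ rows. The block $x_2$ may be absent. Suppose that all maximal solutions exist on $[0,\infty)$ and satisfy $\limsup\|x(t)\|<R$, with one $R$ for all $\theta\in Q$.

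Then there are $\theta,\theta'\in Q$ and corresponding equilibria $x,x'$ such that
$$x_2=x_2',\qquad Cx_1=Cx_1',\qquad \|\theta-\theta'\|^2\ge P-D. \tag{5}$$

*Proof:* Extend $\mathcal F_1$ to all $\theta\in\mathbb R^P$ through $\operatorname{sat}\theta$, and regard $\theta$ as a state with $\dot\theta=0$. Write $\pi x=(x_2,Cx_1)$.

*Step 1 (Uniform absorption):* For each compact $K$, there is $T_K$ such that every solution starting in $K\times Q$ has $\|x(t)\|<R$ for some $t\in[1,T_K]$. Otherwise, part 1 of Lemma 1 and a diagonal argument would give a solution with $\|x(t)\|\ge R$ for all $t\ge1$.

Thus a solution starting in $\mathbb B_R$ returns there repeatedly, at intervals of length between $1$ and $T_{\mathbb B_R}$. By compactness, all such solutions remain in some ball $\mathbb B_{R_1}$.

Take $K=\mathbb B_{R_1+2}$ and $T=T_K$. Every solution starting in $K\times Q$ has $x(t)\in\mathbb B_{R_1}$ for $t\ge T$. It also has $x(t)\in\mathbb B_{R_2}$ for all $t\ge0$, for some common $R_2\ge R_1+2$.

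*Step 2 (Smoothing):* By part 2 of Lemma 1, choose smooth functions $f_1(x,\theta)$ and $f_2(x_2,u)$ whose graphs lie within $\varepsilon$ of those of $\mathcal F_1$ and $\mathcal F_2$. By Sard's theorem, an arbitrarily small constant can be added to $f_2$ so that $0$ is a regular value. Then $\Sigma=f_2^{-1}(0)$ is a manifold of dimension $D$. If $x_2$ is absent, put $\Sigma=\mathbb R^D$.

Let $f(x,\theta)=(f_1(x,\theta),f_2(\pi x))$, and define the compact set
$$E_\varepsilon=\{(x,\theta)\in\mathbb B_{R_1+1}\times Q:\ f(x,\theta)=0\}.$$
Note that $\pi x\in\Sigma$ on $E_\varepsilon$. Both set-valued maps are locally bounded and have closed graphs. Therefore, over $\mathbb B_{R_2+2}\times Q$, the graph of $f$ lies in any prescribed neighborhood of the graph of the right-hand side of (4) once $\varepsilon$ is small.

*Step 3 (A fixed-point property):* For all small $\varepsilon$, every Lipschitz map $g(x,\theta)$ with values in $Q$ satisfies
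$$g(x,\theta)=\theta\quad\text{at some }(x,\theta)\in E_\varepsilon. \tag{6}$$
To see this, consider
$$\dot x=f(x,\theta),\qquad \dot\theta=\varepsilon\big(g(x,\theta)-\theta\big). \tag{7}$$
The convex set $Q$ is forward invariant, and $\|\dot\theta\|\le2\varepsilon\sqrt P$ there, whatever $g$ is.

Apply part 1 of Lemma 1 on $[0,2T]$, up to the first exit of $x$ from $\mathbb B_{R_2+2}$. For small $\varepsilon$, independently of $g$, a solution of (7) starting in $K\times Q$ stays within distance $1$ of a solution from Step 1. Hence no exit occurs, $x(t)\in\mathbb B_{R_2+1}$ on $[0,2T]$, and $x(t)\in\mathbb B_{R_1+1}$ on $[T,2T]$.

Set
$$S_0=\mathbb B_{R_1+1}\times Q,\quad S_1=(\operatorname{int}K)\times Q,\quad S_2=\mathbb B_{R_2+1}\times Q.$$
For large $j$, the time-$T/j$ map of (7) is defined on $S_2$. By part 3 of Lemma 1, it has a fixed point in $S_0$. Any limit of these fixed points as $j\to\infty$ is an equilibrium of (7). This proves (6), and in particular $E_\varepsilon\ne\emptyset$.

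*Step 4 (A smooth decoder):* Define
$$\mu_\varepsilon=\max\{\|\theta-\theta'\|:\ (x,\theta),(x',\theta')\in E_\varepsilon,\ \pi x=\pi x'\}.$$
Fix $\gamma\in(0,1)$. By compactness, there is $\rho>0$ such that points of $E_\varepsilon$ with $\|\pi x-\pi x'\|<\rho$ satisfy $\|\theta-\theta'\|\le\mu_\varepsilon+\gamma$.

Cover the image of $E_\varepsilon$ under $\pi$ by finitely many open balls of radius $\rho$, centered at points $\pi x^l$ with $(x^l,\theta^l)\in E_\varepsilon$. Choose smooth nonnegative functions $\chi_l$, compactly supported in these balls, whose sum is one on that image. By convexity, $\psi=\sum_l\chi_l\theta^l$ satisfies
$$\|\psi(\pi x)-\theta\|\le\mu_\varepsilon+\gamma\quad\text{on }E_\varepsilon. \tag{8}$$

*Step 5 (Counting coordinates):* For each set $J$ of $D+1$ coordinates, $\psi_J(\Sigma)$ is a smooth image of a $D$-dimensional manifold. It therefore has measure zero in $\mathbb R^{D+1}$. Choose $y\in[-\gamma,\gamma]^P$ with $y_J\notin\psi_J(\Sigma)$ for all such $J$. No point of $\psi(\Sigma)$ then agrees with $y$ in more than $D$ coordinates.

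Apply (6) to
$$g(x,\theta)=\operatorname{sat}\big(\theta+y-\psi(\pi x)\big).$$
At the resulting point, at least $P-D$ coordinates have $\psi_j(\pi x)\ne y_j$. If $\psi_j(\pi x)<y_j$, the equation $g_j=\theta_j$ forces $\theta_j=1$. If $\psi_j(\pi x)>y_j$, it forces $\theta_j=-1$. In both cases, $|\theta_j-\psi_j(\pi x)|\ge1-\gamma$.

By (8), $\mu_\varepsilon+\gamma\ge(1-\gamma)\sqrt{P-D}$. Letting $\gamma\to0$ gives $\mu_\varepsilon^2\ge P-D$.

Finally, take pairs attaining $\mu_\varepsilon$ and pass to a convergent subsequence as $\varepsilon\to0$. By Step 2, the limits are equilibria of (4), and they satisfy (5). ■

### B. Lower Bounds

*Theorem 1:* Let a law (2) of dimension $d$ satisfy (B). Fix $k$ and $U\supseteq\mathcal V^k$, and put
$$N=h_k(U)-2,\qquad D=(d+m)(|\partial U|+n_k).$$
If $D<N$, there are admissible weights, leaders at rest in the unit ball, and an equilibrium at which some $i\in\mathcal V^k$ has
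$$\|q_i-\tilde q_i\|\ge\frac1{16}\Big(1-\frac DN\Big). \tag{9}$$
Consequently, every law satisfying (B) and (C) obeys
$$(d+m)(|\partial U|+n_k)\ge h_k(U)-2. \tag{10}$$

*Proof:* Choose a set $\mathcal H$ of $N$ predecessors of cluster $k$ that do not touch $U$, excluding leaders 1 and 2. For $a,b\in[-1,1]^{\mathcal H}$, define an instance as follows.

1) Leaders 1 and 2 are at $-e_1$ and $e_1$. A leader $s\in\mathcal H$ is at $a_se_1/2$. The other leaders are at the origin.
2) A cluster $s\in\mathcal H$ puts weights $\frac12-\frac{a_s}4$ and $\frac12+\frac{a_s}4$ on leaders 1 and 2. Its desired center is thus $a_se_1/2$.
3) Cluster $k$ puts weight $(1+b_s)/(2N)$ on each $s\in\mathcal H$ and divides the remainder equally between leaders 1 and 2.
4) Every other cluster puts weight $1/2$ on each of leaders 1 and 2.

These weights are admissible because $N>D\ge1$. The first coordinate of $\mathcal Z^k$ is
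$$G(a,b)=\frac1{4N}\sum_{s\in\mathcal H}(1+b_s)a_s.$$
The parameter $a$ enters only the laws of followers outside $U$. The parameter $b$ enters only those of cluster $k$.

Apply Lemma 3 to the family $a=b=\theta$. Let $x_2$ collect the states in $U\setminus\mathcal V^k$, and let $Cx_1$ collect those in $\partial U\cup\mathcal V^k$. The lemma gives equilibria $x$ for $(\theta,\theta)$ and $x'$ for $(\theta',\theta')$ that agree on $U\cup\partial U$, with $\|\theta-\theta'\|^2\ge N-D$.

The members of cluster $k$ read only states in $U\cup\partial U$ and leaders whose positions are fixed. Their equilibrium conditions therefore hold at both $x$ and $x'$, for both $b=\theta$ and $b=\theta'$. No other condition involves $b$. Hence $x$ is also an equilibrium for $(\theta,\theta')$, and $x'$ is also one for $(\theta',\theta)$.

A member $i$ of cluster $k$ has the same position in all four instances, whereas
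$$G(\theta,\theta)-G(\theta,\theta')-G(\theta',\theta)+G(\theta',\theta')=\frac{\|\theta-\theta'\|^2}{4N}\ge\frac{N-D}{4N}.$$
One of the four values must differ from the first coordinate of $q_i-\delta_i$ by at least $(N-D)/(16N)$. This proves (9). Under (C), every equilibrium has zero error, which gives (10). ■

A second bound holds even if the weights are fixed and known to everyone. Solving (1) recursively gives $\mathcal Z^k=\sum_rW_{kr}q_r^0$. Let $W_U$ be the submatrix of $W$ whose rows are the clusters touching $U$ and whose columns are the leaders not touching $U$.

*Theorem 2:* If a law of dimension $d$ satisfies (B) and (C) for one fixed choice of weights, then every $U\subseteq\mathcal V$ satisfies
$$(d+m)|\partial U|\ge m\operatorname{rank}W_U. \tag{11}$$

*Proof:* Choose a maximal independent set of columns of $W_U$. Let $\theta\in[-1,1]^P$ list the positions of the corresponding leaders, where $P=m\operatorname{rank}W_U$. Keep the other leaders at the origin.

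If (11) fails, apply Lemma 3 with $x_2$ the states in $U$ and $Cx_1$ the states in $\partial U$. Two different values of $\theta$ then have equilibria that agree on $U$. By (C), their targets agree on $U$. This contradicts the independence of the columns. ■

*Remark 3:* Both theorems use (C) only for leaders at rest. They therefore also apply under the bounded-acceleration assumption of [1]. A law may oscillate along most of its trajectories, but (B) still forces the equilibria used above to exist.

### C. Coded Placement Algorithm

In the following construction, a follower stores a few linear mixtures of the source positions. Each cluster recovers the positions from the mixtures held by its neighbors.

Fix a set $\mathcal S$ of sources, and let $z$ stack vectors $z_s\in\mathbb R^m$, $s\in\mathcal S$, regarded for now as free variables. A *code of width $c$* assigns $y_i\in\mathbb R^c$ to each follower through
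$$y_i=\sum_{j\in\mathcal N_i}A_{ij}y_j+\sum_{s\in\mathcal S\text{ touching }\{i\}}B_{is}z_s. \tag{12}$$
In compact form, $y=Ay+Bz$. The *observation* $o_k$ of cluster $k$ lists $y_j$ for $j\in\partial\mathcal V^k$ and $z_s$ for the sources in $\mathcal S$ touching $\mathcal V^k$. When $I-A$ is invertible, $o_k=O_kz$ for a matrix $O_k$.

The next lemma is the multicast theorem of [15], [16] with capacities on nodes. A proof is included for completeness.

*Lemma 4:* Let $\mathcal K$ be a set of clusters. Suppose that
$$c\,|\partial U|\ge m\,\big|\{s\in\mathcal S:\ s\text{ does not touch }U\}\big| \tag{13}$$
for all $k\in\mathcal K$ and $U\supseteq\mathcal V^k$. Then some code of width $c$ has $\|A\|_\infty,\|B\|_\infty\le1/2$ and makes $O_k$ injective for all $k\in\mathcal K$.

*Proof:* Fix $k\in\mathcal K$. Form a flow network with sink $\mathcal V^k$, in which each source in $\mathcal S$ supplies at most $m$ units to the followers it touches. Followers outside $\mathcal V^k$ have capacity $c$, and links have infinite capacity.

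A finite cut consists of sources and of followers outside $\mathcal V^k$. Let $U$ be the set of followers still connected to $\mathcal V^k$ after the cut is removed. The cut contains $\partial U$ and every source in $\mathcal S$ touching $U$. By (13), its capacity is at least $m|\mathcal S|$.

The integral max-flow theorem now gives a simple path for each coordinate of $z$, with at most $c$ paths through any follower outside $\mathcal V^k$. At each such follower, assign different components of $y_i$ to different paths, and copy each coordinate along its path. For this code, $A$ is nilpotent and $O_k$ is injective.

Thus $\det(O_k^{\mathrm T}O_k)$ is a nonzero rational function of the entries of the blocks $A_{ij}$ and $B_{is}$. The product of these functions over $k\in\mathcal K$ is also nonzero, so it is nonzero at points arbitrarily close to the origin. ■

Divide the clusters into groups $\mathcal K_l$. For each group, choose a source set $\mathcal S_l$ containing all predecessors of its clusters, together with a width $c_l$ satisfying (13). Every follower takes part in each of the resulting codes.

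For $k\in\mathcal K_l$, let $R_k$ be a left inverse of $O_k$ for code $l$, with block rows $R_{ks}$. Assign each entry of $o_k$ to one member of the cluster that can read it. Let $o_{ki}$ keep the entries assigned to $i$ and have zeros elsewhere. Put $\zeta_i=q_i-\delta_i$. Wherever follower $i$ needs the position of its own cluster, in (12) or in $o_{ki}$, it uses $\zeta_i$.

Choose a rooted spanning tree in each cluster, and give each follower a further state $p_i\in\mathbb R^m$. The algorithm is
$$\begin{aligned}
\dot y_i&\in-3L\operatorname{Sgn}\Big(y_i-\sum_jA_{ij}y_j-\sum_sB_{is}z_s\Big)\quad\text{for each code},\\
\dot p_i&\in-3L\|R_k\|_\infty\operatorname{Sgn}\Big(p_i-\sum_{s\in\mathcal P_k}w_s^kR_{ks}o_{ki}-\sum_{j\text{ child of }i}p_j\Big),\\
\dot q_i&\in\begin{cases}-2L\operatorname{Sgn}(\zeta_i-p_i),& i\text{ is a root},\\ -3L\operatorname{Sgn}(\zeta_i-\zeta_{\text{parent}(i)}),&\text{otherwise}.\end{cases}
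\end{aligned} \tag{14}$$

*Proposition 1:* Algorithm (14) is a law of dimension $m+\sum_lc_l$ that satisfies (B) and (C). Every solution has $q_i=\tilde q_i$ for all $i$ after a finite time.

*Proof:* Each right-hand side is a multiple of $\operatorname{Sgn}$ applied to a continuous function of locally available data. It is therefore regular and bounded, and all maximal solutions exist on $[0,\infty)$. Speeds below are measured in the maximum norm.

First, every root has speed at most $2L$. Applying Lemma 2 down each tree shows that, after a finite time, all $\zeta_i$ in a cluster equal that of its root. From then on, let $\hat z_s$ denote this common value if $s$ is a cluster, and the leader position otherwise. Each $\hat z_s$ has speed at most $2L$.

Second, $\|(I-A)^{-1}B\|_\infty\le1$ for each code. Lemma 2 gives $y=(I-A)^{-1}B\hat z$ after a finite time. Then $o_k$ has speed at most $2L$, and $R_{ks}o_k=\hat z_s$.

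Third, the sum of $\sum_sw_s^kR_{ks}o_{ki}$ over any subtree has speed at most $2L\|R_k\|_\infty$. Applying Lemma 2 from the leaves upward shows that the root $i$ of cluster $k$ eventually holds
$$p_i=\sum_{s\in\mathcal P_k}w_s^k\hat z_s.$$

Finally, use induction on $k$. Once the earlier clusters have reached their targets, this sum equals $\mathcal Z^k$. It is a fixed convex combination of the leaders, so its speed is at most $L$. By Lemma 2, the root, and hence the whole cluster, reaches its target in finite time.

After these transients, every state is an affine function of the leader positions. Its coefficients are bounded independently of the weights and the initial condition. This proves (B). ■

*Remark 4:* Algorithm (14) needs no velocity measurements, acceleration bound, or initialization. Its codes are designed offline from the graph, without knowledge of the weights. The matrices $R_k$ may be large, and no bound on noise amplification is claimed.

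### D. Bounds on the State Dimension

*Theorem 3:* Let Assumptions 1–3 hold, and let $\Phi$ be the cut ratio (3) for the case considered. In both cases,
$$d^*\ge\frac{\Phi}{1+\bar n}-m-1. \tag{15}$$

1) In the leader-only case, $d^*\le\lceil m\Phi\rceil+m$. If some pair $(k,U)$ attaining (3) has at least $h_k(U)$ clusters touching $U$, then also $d^*\ge m\Phi-m$.
2) In the hierarchical case,
$$d^*\le\big(1+\lfloor\log_2\varrho\rfloor\big)\big\lceil m(3\Phi+1)\big\rceil+m.$$

*Proof:* For a pair attaining (3), one has $2\le|\partial U|+n_k\le(1+\bar n)|\partial U|$. Thus (10) gives (15).

For part 1, apply Proposition 1 with one group, the leaders as sources, and width $\lceil m\Phi\rceil$. For the additional lower bound, match the $h_k(U)$ leaders not touching $U$ with distinct clusters touching $U$. Let each matched cluster put weight $1/2$ on its leader and spread the other half equally over all leaders. Then $W_U$ contains the invertible matrix $\frac12I+\frac1{2n_0}\mathbf 1\mathbf 1^{\mathrm T}$ of order $h_k(U)$, and Theorem 2 applies.

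For part 2, let $\mathcal K_l$ consist of the clusters with $2^l\le k<2^{l+1}$, for $0\le l\le\lfloor\log_2\varrho\rfloor$. Let $\mathcal S_l$ consist of the leaders and the clusters with index below $2^{l+1}$. Fix $k\in\mathcal K_l$ and $\mathcal V^k\subseteq U\subsetneq\mathcal V$. It suffices to show that at most $(3\Phi+1)|\partial U|$ sources in $\mathcal S_l$ fail to touch $U$.

At most $\Phi|\partial U|$ of these sources are predecessors of cluster $k$. The others are clusters with index between $k+1$ and $2k-1$, so there are at most $k-1$ of them. If all of these meet $\partial U$, they number at most $|\partial U|$, and the claim follows.

Otherwise, some cluster $k'>k$ lies in $U'=\mathcal V\setminus(U\cup\partial U)$. Since the graph is undirected, $\partial U'\subseteq\partial U$. Each of the clusters $1,\dots,k-1$ is connected, so it lies in $U'$, lies in $U$, or meets $\partial U$. Hence
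$$k-1\le h_k(U)+h_{k'}(U')+|\partial U|\le(2\Phi+1)|\partial U|.$$
The claim follows again, and Proposition 1 applies with $c_l=\lceil m(3\Phi+1)\rceil$. ■

*Corollary 1:* Consider the hierarchical case. Suppose that each follower has at most $\Delta$ neighbors, counting leaders, that $\mathcal G$ is $\kappa$-connected, and that each leader is seen by at least $\kappa$ followers. Then
$$\frac{n_0+\varrho-3}{\bar n(\Delta+1)}-m\ \le\ d^*\ \le\ \Big\lceil m\max\Big\{1,\frac{n_0+\varrho}{\kappa}\Big\}\Big\rceil+m.$$

*Proof:* Take $k=\varrho$ and $U=\mathcal V^\varrho$, and let $\lambda$ leaders touch $U$. Then $h_k(U)=n_0+\varrho-1-\lambda$ and $|\partial U|+\lambda+n_k\le\bar n(\Delta+1)$. The lower bound follows from (10).

For the upper bound, use one code containing all sources. Condition (13) is immediate when $|\partial U|\ge\kappa$. If $|\partial U|<\kappa$, connectivity gives $U\cup\partial U=\mathcal V$. Every leader then touches $U$, and at most $|\partial U|$ clusters do not. Thus (13) holds in this case too. ■

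*Remark 5:* For bounded $m$, $\bar n$, and $\Delta$, Corollary 1 gives $d^*=\Theta(n_0+\varrho)$. No law in the present class improves the order of the observer dimension of [1] on such networks. When $\kappa$ and $\Delta$ are comparable and $n_0+\varrho$ is much larger than both, the optimal order drops to $(n_0+\varrho)/\kappa$.

## V. Examples

*Example 1 (Ring of clusters):* Let $m=2$, and take 1000 triangular clusters with hierarchical weights. Join consecutive triangles by single links to form a ring, using two different members of each triangle. There are two leaders, each seen by two followers outside the last cluster.

The algorithm of [1] uses about 12,000 internal states per follower. Corollary 1 with $\kappa=2$ shows that 1004 suffice. With $U$ the last cluster, Theorem 1 has $N=999$ and $D=5(d+2)$. Therefore,
$$198\le d^*\le1004.$$
Moreover, every law with $d\le97$ that satisfies (B) has an equilibrium with error greater than $1/32$, for some admissible weights and leaders in the unit ball.

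*Example 2 (Gateways):* Take singleton clusters and leader-only weights. A connected set of gateways sees all leaders. Every other follower sees no leader and has exactly $\kappa$ neighbors, all of them gateways. Suppose that at least $n_0$ of these followers share the same $\kappa$ gateways. Then $\Phi=n_0/\kappa$, and Theorem 3 gives
$$\frac{mn_0}{\kappa}-m\le d^*\le\Big\lceil\frac{mn_0}{\kappa}\Big\rceil+m.$$
The leading constant is thus exact.

An explicit code splits the leader coordinates into $\kappa$ equal blocks, padded with zeros, and treats them as the coefficients of a vector polynomial. Each gateway stores a suitably scaled value of this polynomial at its own point. Any $\kappa$ values determine all the blocks.

*Example 3 (Initialized clocks):* Consider any network with leader-only weights and leaders at rest, and give the followers a common clock. Let
$$\dot y_i=-y_i+\sum_{j\in\mathcal N_i}(y_j-y_i)+\sum_{r\in\mathcal N_i^0}q_r^0\cos\nu_rt,\qquad y_i\in\mathbb R^m.$$
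This system is exponentially stable. The transfer function from each leader's input to each $y_i$ is rational and is positive at zero frequency. Choose distinct positive integer frequencies $\nu_r$ at which none of these functions vanishes. Then $y_i-\sum_rg_{ir}(t)q_r^0\to0$, where the $g_{ir}$ are nonzero sinusoids of distinct frequencies.

These sinusoids are linearly independent on $(0,\pi)$. Hence there is a smooth $\varphi_i$, supported in $(0,\pi)$ and linear in $w^k$, with $\int\varphi_ig_{ir}\,dt=w_r^k$ for every $r$. Choose smooth $\gamma_1,\gamma_2\ge0$ supported in $(0,\pi)$ and $(\pi,2\pi)$, with integrals $1$ and $\ln2$. Extend all three functions with period $2\pi$, and set
$$\dot p_i=\varphi_iy_i-\gamma_1(q_i-\delta_i)-\gamma_2p_i,\qquad \dot q_i=\gamma_2p_i.$$
With $e=q_i-\tilde q_i$, one period maps $(e,p_i)$ to $\frac12(e+p_i,\ p_i-e)$ plus a vanishing term. The linear part has norm $1/\sqrt2$, so $q_i\to\tilde q_i$.

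An initialized planar oscillator supplies the clock. Thus a smooth time-invariant law with $2m+2$ internal states places the clusters exactly, for any number of leaders at rest. On the network of Example 2, the same task requires at least $mn_0/\kappa-m$ states once (B) and convergence from every initial condition are imposed.

## VI. Conclusion

The state dimension of distributed quadratic placement has been bounded above and below by a cut ratio, for time-invariant regular laws that are ultimately bounded and globally convergent. With private weights and small clusters, observers of linear size are necessary on networks of bounded degree, while coding reduces their size in proportion to the connectivity.

Three questions remain open: the exact dependence on $m$ and $\bar n$, whether the logarithmic factor is needed in the hierarchical case, and what dimension suffices when the states are only required to be bounded.
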